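# Tree-MCM: dyadic memories for faster bidirectional compression beyond quadratics

Claude

*Autonomous unpublished manuscript*

## 1. Federated learning and compression

**General framework.** A server and $N$ workers have $K$ rounds to minimize a convex $L$-smooth function $F$. They use stochastic gradients of variance $\sigma^2$ and start within distance $R$ of a minimizer. Messages are compressed in both directions, with variance parameters $\omega_{\rm up}$ and $\omega_{\rm dwn}$. Write
$$\omega=\lceil 1+\max(\omega_{\rm up},\omega_{\rm dwn})\rceil,\qquad \mathcal S=\frac{\sigma R}{\sqrt{NK}}.$$
Without compression, the optimal error is of order $\mathcal S+LR^2/K^2$.

The main theorem on MCM, by Philippenko and Dieuleveut [PD21, Theorem 6], has leading term $\sqrt{1+\omega_{\rm up}}\,\mathcal S$ and a remainder of order at least $\omega_{\rm dwn}^{3/2}LR^2/K$. Their variant Rand-MCM compresses the downlink independently for each worker, with a gain proved for quadratics only. They ask for an extension beyond quadratics, and for a maximal step size that compression does not reduce.

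**Result.** Let
$$\operatorname{osc}(t)=\sup_{\|x-x'\|\le t}\|\nabla^2F(x)-\nabla^2F(x')\|\le L,\qquad r_K=R\Big(\frac\omega K\Big)^{3/2}.$$
Under the assumptions of the MCM theorem, and once $K$ exceeds $\omega$ by a polylogarithmic factor, our algorithm Tree-MCM satisfies
$$\mathbb EF(\hat w)-F_*\le O(\mathcal S)+\tilde O\Big(\frac{LR^2}{K^2}+\mathcal T\Big),\qquad \mathcal T=\frac{\omega^2R^2}{K^2}\operatorname{osc}(r_K).$$

1. **Compression multiplies neither $\sigma$ nor $L$.** It multiplies only the variation of the Hessian over the short distance $r_K$.
2. **For a $Q$-Lipschitz Hessian, $\mathcal T\le QR^3(\omega/K)^{7/2}$.** This covers smooth functions that are self-concordant in the sense of [Bac10], such as logistic regression.
3. **The condition $\mathcal T\lesssim\mathcal S$ is the right threshold** for keeping the error $\mathcal S$, up to logarithms.
4. **Worker-dependent downlinks are necessary.** At that threshold, broadcasting can lose a factor $N^{1/4}$.

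The last two statements are proved for zero-respecting algorithms.

**Outline.** Sections 2 and 3 give the setting. Section 4 analyzes an ideal algorithm that can solve Newton systems, and Section 5 implements it with compressed messages. Sections 6 and 7 give the rates, and Section 8 the lower bounds.

## 2. Bi-directional compression

**Assumption 1.** For ${\rm dir}\in\{{\rm up},{\rm dwn}\}$ and all $x$,
$$\mathbb E\,\mathcal C_{\rm dir}(x)=x,\qquad \mathbb E\|\mathcal C_{\rm dir}(x)-x\|^2\le\omega_{\rm dir}\|x\|^2.$$
Every call uses fresh randomness, and the sender sees its output.

In one **round**, each worker makes at most one gradient query and sends one compressed message. The server then either broadcasts one compressed message, as in MCM, or sends an independently compressed message to each worker, as in Rand-MCM. Nothing is sent uncompressed. A vector is **common** if the server and all workers know it.

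### Related work

| Methods | Compression | Feature | Limitation |
|---|---|---|---|
| MCM [PD21], EF21-P [GTR23] | two-way | $\omega_{\rm dwn}$ absent from the leading term | $\omega$ multiplies $L$ |
| 2Direction [TR23], BiCoLoR [CMR26] | two-way | accelerated, exact gradients | $\omega$ multiplies $L$ |
| NEOLITHIC [HHC+23], ADEF [GRRS25], compressed $\mu^2$-SGD [IL26] | uplink | leading term $\mathcal S$ | $\omega$ multiplies $L$ |
| M3 [GTR24], Inkheart SGD [BT26] | two-way, worker-dependent | downlink cost decreases with $N$ | stationarity bounds, global structural constant |
| FedAc [YM20], FedSN [BPS+21] | rare exact exchanges | use third-order regularity | covered by the lower bound of [WBSS21], or need a stronger oracle |

Several of these works allow heterogeneous data, which we do not. The closest in aim is [BT26]. Its structural constant is controlled by the oscillation of the Hessian over the whole space, which is of order $L$ for logistic regression. Rates are compared in Section 6.

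### The memory mechanism

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, conditionally on the inputs of the routine under discussion. The next lemma is the memory recursion of [MGTR19], used as a multi-step compressor as in [HCYY22, HHC+23].

**Lemma 1.** For $\varepsilon\in(0,1)$, a sender holding $x$ can deliver in $O(\omega\log(2/\varepsilon))$ rounds an unbiased $\tilde x$ with $\|\tilde x-x\|_{L^2}\le\varepsilon\|x\|$.

*Proof.* Let $h_0=0$, $h_{t+1}=h_t+\omega^{-1}\mathcal C(x-h_t)$ and $\pi_t=(1-1/\omega)^t$. By induction, $\mathbb Eh_t=(1-\pi_t)x$ and $\mathbb E\|x-h_t\|^2\le\pi_t\|x\|^2$. So $h_t/(1-\pi_t)$ is unbiased, with variance at most $\pi_t\|x\|^2/(1-\pi_t)$. ∎

Put $\ell=\lceil\log_2K\rceil$. To **pool** vectors $X_1,\dots,X_N$, the workers send them to the server, which broadcasts the average. Both transmissions use Lemma 1 with $\varepsilon=K^{-7}/2$. This takes $O(\omega\ell)$ rounds and gives a common $\hat X$ with
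$$\Big\|\hat X-\frac1N\sum_iX_i\Big\|_{L^2}\le2K^{-7}\max_i\|X_i\|_{L^2}.\tag{1}$$
If the $X_i$ are independent, with mean $x$ and variance at most $V$, then $\mathbb E\hat X=x$ and $\mathbb E\|\hat X\|^2\le(1+\varepsilon^2)^2(\|x\|^2+V/N)$. Hence
$$\mathbb E\|\hat X-x\|^2\le 2V/N+K^{-14}\|x\|^2.\tag{2}$$

## 3. Assumptions

**Assumption 2 (Smoothness).** $F$ is twice continuously differentiable and $L$-smooth.

**Assumption 3 (Convexity).** $F$ is convex. It has a minimizer $w_*$ with $\|w_0-w_*\|\le R$, where $w_0$ is common.

**Assumption 4 (Noise).** Given the past, a query at $x$ has mean $\nabla F(x)$ and variance at most $\sigma^2$. Queries use independent randomness.

This is the homogeneous setting of the MCM theorem, with the mini-batch size absorbed into $\sigma^2$. Subdividing a segment gives
$$\operatorname{osc}(qt)\le\lceil q\rceil\operatorname{osc}(t).\tag{3}$$

The letters $C,c$ denote positive absolute constants. We may assume $N\ge2^{42}$, because each worker can simulate a constant number of workers at a constant cost in rounds.

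Let $\tau$ be the power of two in $[64\omega,128\omega)$, and let $n\ge1$ be an integer. Sections 4 and 5 need only $K\ge\max(\tau,n,C)$. Set
$$\nu^2=\frac{2\sigma^2}{N\tau\ell^3},\qquad r=\frac{C_2\ell^3R}{n^{3/2}},\qquad \delta=\operatorname{osc}(r)+\frac{\sigma}{r\sqrt{N\tau}},$$
$$\lambda=\frac{2^{12}L}{\tau^2}+C_1\ell\delta+\frac{\nu n^{3/2}}R.\tag{4}$$
Here $C_1=2^{27}$, and $C_2$ is fixed in Proposition 3. Any upper bound on $\operatorname{osc}(r)$ can be used in its place.

For a common $x$, the routine $\mathrm{Grad}(x)$ pools the workers' averages of $\tau\ell^3$ fresh gradients at $x$. It takes $O(\tau\ell^3)$ rounds. By (2) it is unbiased, and
$$\mathbb E\|\mathrm{Grad}(x)-\nabla F(x)\|^2\le\nu^2+K^{-14}\|\nabla F(x)\|^2.\tag{5}$$

## 4. An ideal algorithm

**Definition (Newton solver).** The input consists of common vectors $y,b$ and a number $\mu\ge\lambda$. With $A=\nabla^2F(y)+\mu I$, the solver returns in $O(\tau\ell^2)$ rounds a common $d$ such that
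$$\|Ad-b\|_{L^2}\le\frac{\mu}{40\ell}\|A^{-1}b\|.\tag{6}$$

In this section we assume that such a solver is available.

### One step

Let $\bar j$ be the least integer $j\ge0$ with $2^j\lambda\ge8L$. By (4), $2^{\bar j}\le\tau^2/256$, so $\bar j+1\le2\ell$. The routine $\mathrm{Step}(y)$ repeats the following trial until one is accepted.

1. Set $b=-\mathrm{Grad}(y)$. For each $j\le\bar j$, obtain $d^j$ from the solver with parameter $2^j\lambda$.
2. Take the first $j$ with $\|d^j\|\le2^jr$, or $j=\bar j$ if there is none. Put $d=d^j$ and $\mu=2^j\lambda$.
3. Reject if $\mu\|d\|>2\|b\|$, or if $j>0$ and $\|d\|<2^jr/5$.
4. Otherwise, accept $(d,\mu)$ if $\|\mathrm{Grad}(y+d)+\mu d\|\le\frac12\mu\|d\|+12\nu$.

All tests involve common vectors, so they need no further communication.

**Lemma 2.** $\mathrm{Step}(y)$ takes $O(\tau\ell^3)$ rounds in expectation. With $\theta=\lambda/\mu\in[K^{-2},1]$ and $G=\|\nabla F(y)\|$, its output satisfies:

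(a) $\theta=1$ or $\|d\|\ge r/(5\theta)$;

(b) $\|\nabla F(y+d)+\mu d\|\le\frac12\mu\|d\|+\chi$, where $\mathbb E\chi^2\le C(\nu^2+K^{-10}G^2)$.

*Proof.* Fix a trial. Let $\Xi$ be the sum of the norms of the errors in its one or two calls to Grad. The second call occurs only if $\mu\|d\|\le2\|b\|$, and then $\|\nabla F(y+d)\|\le G+K^2\|b\|$. Since $\|b\|_{L^2}\le2G+\nu$, (5) gives
$$\|\Xi\|_{L^2}\le3\nu+4K^{-5}G.\tag{7}$$

Write $A_j=\nabla^2F(y)+2^j\lambda I$ and $d_*^j=A_j^{-1}b$. By (6), (7) and Markov's inequality, with probability at least $1/2$,
$$\Xi\le6\nu+8K^{-5}G\quad\text{and}\quad\|A_jd^j-b\|\le\tfrac1{10}2^j\lambda\|d_*^j\|\ \text{ for all }j\le\bar j.$$
We show that the trial is accepted on this event.

First, $\|d^j-d^j_*\|\le\|d_*^j\|/10$, so $\mu\|d\|\le1.1\|b\|$. If the selected $j$ is positive, then $\|d^{j-1}\|>2^{j-1}r$ and $\|d_*^j\|\ge\|d_*^{j-1}\|/2$. Hence $\|d\|\ge\frac{0.9}{4.4}2^jr\ge2^jr/5$, and test 3 is passed.

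Next, either $\|d\|\le2^jr$ or $\mu\ge8L$. In both cases $\operatorname{osc}(\|d\|)\le\mu/8$, using (3) and (4) in the first case. Taylor's formula gives
$$\|\mathrm{Grad}(y+d)+\mu d\|\le(\tfrac18+\tfrac19)\mu\|d\|+\Xi.$$
Moreover $G\le\|b\|+\Xi$ and $\|b\|\le K^2\mu\|d\|$. Thus $\Xi\le12\nu+\frac14\mu\|d\|$, and test 4 is passed.

The expected number of trials is therefore at most two, and each takes $O(\tau\ell^3)$ rounds. Test 3 gives (a). Test 4 gives the inequality in (b) with $\chi=12\nu+\Xi_{\rm accepted}$. To bound $\mathbb E\chi^2$, replace $\Xi^2_{\rm accepted}$ by the sum of $\Xi^2$ over all trials performed and use (7). ∎

### Convergence of the ideal algorithm

The outer loop is Monteiro–Svaiter acceleration [MS13], with the momentum damping of [CHJ+22] and a stochastic dual step in the spirit of [ACJ+21]. Start from $W_0=0$ and $u_0=w_0$, and iterate
$$\begin{aligned}
&a_k=\sqrt{1+W_{k-1}},\qquad W_k'=W_{k-1}+a_k,\qquad y_k=\frac{W_{k-1}w_{k-1}+a_ku_{k-1}}{W'_k},\\
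&(d_k,\mu_k)=\mathrm{Step}(y_k),\qquad\theta_k=\lambda/\mu_k,\qquad W_k=W_{k-1}+\theta_ka_k,\\
&w_k=\frac{(1-\theta_k)W_{k-1}w_{k-1}+\theta_kW_k'(y_k+d_k)}{W_k},\qquad u_k=u_{k-1}-\frac{a_k}{4\mu_k}\mathrm{Grad}(y_k+d_k).
\end{aligned}$$
The last call to Grad uses new samples. Stop at the first index $k_*$ with $W_{k_*}\ge n^2$.

**Proposition 3.** The loop takes $O(n\tau\ell^3)$ rounds in expectation, and
$$\mathbb EF(w_{k_*})-F_*\le C\left(\frac{LR^2}{\tau^2n^2}+\frac{\ell\operatorname{osc}(r)R^2}{n^2}+\frac{\sigma R}{\sqrt{N\tau\ell^3n}}\right).\tag{8}$$
The same holds for a random $w_0$ with $\mathbb E\|w_0-w_*\|^2\le R^2$.

*Proof.* **Lyapunov function.** Let $V_k=W_k(F(w_k)-F_*)+2\lambda\|u_k-w_*\|^2$. Drop the index $k$ where convenient, and put $g=\nabla F(y+d)$. Since $W_k=(1-\theta)W_{k-1}+\theta W'$, convexity gives
$$W_k(F(w_k)-F_*)-W_{k-1}(F(w_{k-1})-F_*)\le\theta\big(W'\langle g,d\rangle+a\langle g,u_{k-1}-w_*\rangle\big).$$
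The last call to Grad has mean $g$ and second moment at most $2\|g\|^2+\nu^2$. Also $a^2\le W'$. Averaging over that call, $V_k-V_{k-1}$ is at most
$$\begin{aligned}
\theta W'\Big(\langle g,d\rangle+\frac{2\|g\|^2+\nu^2}{8\mu}\Big)
&=\frac{\theta^2W'}{2\lambda}\Big(\|g+\mu d\|^2-\frac{\|g\|^2}2-\mu^2\|d\|^2+\frac{\nu^2}4\Big)\\
&\le\frac{\theta^2W'}{2\lambda}\Big(2\chi^2+\frac{\nu^2}4-\frac{\|g\|^2}2-\frac{\mu^2\|d\|^2}2\Big).
\end{aligned}$$
We have $G\le\|g\|+K^2\mu\|d\|$ and $\theta\ge K^{-2}$, so
$$\theta^2\big(\tfrac12\|g\|^2+\tfrac14\mu^2\|d\|^2\big)\ge G^2/(8K^8).$$
For $K\ge C$, this absorbs the term $CK^{-10}G^2$ of Lemma 2(b).

For $k\le k_*$ we have $W'\le3n^2$, and (4) gives $\nu^2\le\lambda^2R^2/n^3$. Thus, for an absolute constant $C_3$ independent of $C_2$,
$$\mathbb E\Big[V_k+\frac\lambda8a_k^2\|d_k\|^2\,\Big|\,\text{past}\Big]\le V_{k-1}+\frac{C_3\lambda R^2}n.$$
Fix an integer $M$. Let $k'=\min(k_*,M)$ and $\kappa=\mathbb Ek'/n$. Summing yields
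$$\mathbb EV_{k'}+\frac\lambda8\mathbb E\sum_{k\le k'}a_k^2\|d_k\|^2\le\lambda R^2(2+C_3\kappa).\tag{9}$$

**Number of iterations.** From $a_{k+1}^2=a_k^2+\theta_ka_k$ we get
$$\theta_k/3\le a_{k+1}-a_k\le1/2,\qquad\theta_k/a_k\le4\ln(a_{k+1}/a_k).$$
Since $a_1=1$ and $a_{k'+1}\le n+1$, it follows that $\sum_{k\le k'}\theta_k\le3n$ and $\sum_{k\le k'}\theta_k/a_k\le4\ell$.

So at most $3n$ iterations have $\theta_k=1$, and at most $4n$ have $\theta_k/a_k\ge\ell/n$. By Lemma 2(a), every other iteration satisfies
$$a_k^2\|d_k\|^2\ge\frac{r^2n^2}{25\ell^2}\ge\frac{C_2^2R^2}{25n}.$$
With (9), this gives $\kappa\le7+200(2+C_3\kappa)/C_2^2$. Choose $C_2$ large enough that this forces $\kappa\le16$.

Let $M\to\infty$. Then $\mathbb Ek_*\le16n$, and Fatou's lemma gives $\mathbb EV_{k_*}\le C\lambda R^2$. Since $W_{k_*}\ge n^2$, the error is at most $C\lambda R^2/n^2$, and (4) gives (8). Each iteration has conditional expected cost $O(\tau\ell^3)$, which gives the round count. ∎

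## 5. Can the solver be implemented?

A Hessian-vector product that is accurate enough for (6) takes about $\tau$ rounds. The solver can afford only logarithmically many of them, yet its system may need about $\tau$ iterations.

We will construct a product that takes $O(s)$ rounds, for $s\le\tau$, with relative error proportional to $1/s$. We apply it to *increments* of a momentum method, whose size is at most proportional to the elapsed time. When the time spent on a product is proportional to the time spanned by its increment, these two factors cancel.

### An averaged momentum recursion

The workers and the server use the same Chebyshev-type recursion. Combining momentum with averaging on quadratics follows [DFB17].

**Lemma 4.** Let $B$ be symmetric with $0\prec\gamma B\preceq I$. For arbitrary errors $\xi_t$, let $z_0=v_0=0$ and
$$v_{t+1}=v_t+\gamma(b-Bz_t-\xi_t),\qquad z_{t+1}=z_t+v_{t+1}.\tag{10}$$
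Define $\Theta$, with spectrum in $(0,\pi/3]$, by $2\sin(\Theta/2)=\sqrt{\gamma B}$. Put $S_t=\sin(t\Theta)/\sin\Theta$ and $P=I-S_m/m$.

(a) We have $v_t=\gamma S_tb-\gamma\sum_{j<t}(S_{t-j}-S_{t-j-1})\xi_j$, where
$$\|S_t-S_{t-1}\|\le2,\qquad\|S_t\|\le\min\big\{t,\ 2/\sqrt{3\gamma\lambda_{\min}(B)}\big\}.$$

(b) Let $\bar z=\frac1m\sum_{t<m}z_t$. Both $b-v_m/(\gamma m)$ and $B\bar z$ have the form $Pb+\frac1m\sum_{j<m}D_j\xi_j$. The matrices $D_j$ depend only on $B,\gamma,m$, and $\|D_j\|\le3$.

(c) If $m$ is even, $\min\{\frac12,\ m^2\gamma\lambda_{\min}(B)/10\}\,I\preceq P\preceq2I$.

*Proof.* The recursion reads $z_{t+1}=2\cos(\Theta)z_t-z_{t-1}+\gamma(b-\xi_t)$, so $z_t=\gamma\sum_{j<t}S_{t-j}(b-\xi_j)$. Taking differences gives the formula in (a). The bounds follow from $|\sin t\phi|\le t\sin\phi$, from $\sin\Theta\succeq\frac{\sqrt3}2\sqrt{\gamma B}$, and from
$$S_t-S_{t-1}=\frac{\cos((t-\frac12)\Theta)}{\cos(\Theta/2)}.$$

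Summing (10) gives $B\bar z=b-v_m/(\gamma m)-\frac1m\sum_{j<m}\xi_j$. Together with (a), this proves (b).

For (c), let $\phi$ be an eigenvalue of $\Theta$. If $m\phi>\pi$, then $|\sin m\phi|/(m\sin\phi)\le\pi/(2m\phi)\le1/2$. Otherwise,
$$\frac{\sin m\phi}{m\sin\phi}=\cos\frac{m\phi}2\cdot\frac{\sin(m\phi/2)}{(m/2)\sin\phi}\le\cos\frac{m\phi}2\le1-\frac{m^2\phi^2}{\pi^2}.$$
Conclude with $\phi^2\ge\gamma\lambda_{\min}(B)$ and $\|S_m\|\le m$. ∎

Fix the solver's inputs $y$ and $\mu$. Let $J$ be the largest integer with $2^J\le\tau/2$ and $256J4^J\le\sqrt N$. Then $5\le J\le\ell$. Set
$$T=2^J,\qquad m=\tau/T,\qquad\gamma=\frac{2^{11}}{\mu\tau^2},\qquad\eta=\gamma m^2\delta.$$
By (4), $\gamma A\preceq I$ and $\eta\le2^{-16}/(JT^2)$. If $m>2$, maximality of $J$ gives $\sqrt N\le2^{11}JT^2$. Consequently,
$$61\eta+\frac4{\sqrt N}\le\frac1{32JT^2},\qquad\text{and either }m=2\text{ or }22\sqrt N\eta\le1.\tag{11}$$
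From now on, $P$ is the matrix of Lemma 4 for $(A,\gamma,m)$. It is a polynomially preconditioned version of $A$, and
$$200\,T^{-2}I\preceq P\preceq2I.\tag{12}$$

### Control of the local variance

For $z\ne0$ and a radius $h$, a worker estimates $\nabla^2F(y)z$ by
$$\frac{\|z\|}{h}\Big[\bar g\Big(y+\frac{hz}{\|z\|}\Big)-\bar g(y)\Big],\tag{13}$$
where each $\bar g$ averages $k$ fresh queries. For $z=0$ it uses zero. The bias is at most $\operatorname{osc}(h)\|z\|$, and the variance is at most $2\sigma^2\|z\|^2/(h^2k)$.

For $s\in\{m,2m,4m,\dots,\tau\}$, put $\rho=\tau/s$. Given a vector $x$ on the server, the routine $\mathrm{Prod}_s(x)$ takes $4s$ rounds.

1. Worker $i$ receives **its own** $s$ independent compressions of $x$, and averages them into $b_i$.
2. It runs $m$ steps of (10) with matrix $A$, step $\gamma$ and right-hand side $b_i$. Hessian products use (13) with $h=r\sqrt\rho$ and $k=s/m$. Let $\bar z_i$ be its average iterate.
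3. It sends $s$ independent compressions of $b_i-v_m/(\gamma m)$. The server averages all the messages.

**Proposition 5.** We have
$$\|\mathrm{Prod}_s(x)-Px\|_{L^2}\le\frac{\tau}{s}\cdot\frac{\|x\|}{32JT^2}.$$
The same bound holds for $A\big(\frac1N\sum_i\bar z_i\big)-Px$. Moreover $\|\bar z_i\|_{L^2}\le3\gamma m^2\sqrt\rho\,\|x\|$.

*Proof.* Fix a worker and condition on $b_i$. Given the past, its error $\xi_t$ has mean of norm at most $2\sqrt\rho\,\delta\|z_t\|$, by (3). Its variance is at most $2mN\delta^2\|z_t\|^2$.

Let $Z=\max_{t<m}\|z_t\|_{L^2}$, which is finite. Consider any sum $E=\frac1m\sum_{j<t}D_j\xi_j$ with $t\le m$ and deterministic $\|D_j\|\le3$. Split each $\xi_j$ into its conditional mean and a martingale difference. Since $\rho\le T\le N$,
$$\|\mathbb EE\|\le6\sqrt\rho\,\delta Z,\qquad\|E\|_{L^2}\le(6\sqrt\rho+3\sqrt{2N})\delta Z\le11\sqrt N\delta Z.$$

Lemma 4(a) now gives $Z\le\gamma m^2\|b_i\|+11\sqrt N\eta Z$. If $m>2$, (11) yields $Z\le2\gamma m^2\|b_i\|$. If $m=2$, this bound also holds, because $Z=\gamma\|b_i\|$.

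Let $Y_i$ be either $b_i-v_m/(\gamma m)$ or $A\bar z_i$. By Lemma 4(b), still conditionally on $b_i$,
$$\|\mathbb EY_i-Pb_i\|\le12\sqrt\rho\,\eta\|b_i\|,\qquad\|Y_i\|_{L^2}\le(2+22\sqrt N\eta)\|b_i\|.$$

Remove the conditioning. We have $\mathbb Eb_i=x$ and $\mathbb E\|b_i\|^2\le(1+\omega/s)\|x\|^2\le2\rho\|x\|^2$. The uplink is unbiased and multiplies second moments by at most $2\rho$. Each worker's contribution therefore has bias at most $17\rho\eta\|x\|$ and $L^2$ norm at most $2\rho(2+22\sqrt N\eta)\|x\|$.

The contributions are independent, because the downlinks are. Their average thus has error at most $\rho(61\eta+4/\sqrt N)\|x\|$, and (11) applies. The bound on $\bar z_i$ follows from the bound on $Z$. ∎

### The dyadic memory mechanism

The routine $\mathrm{Tree}(b)$ runs $T$ steps of (10) on the server, with matrix $P$, step $1/2$ and right-hand side $b$. Call its iterates $x_t$. As in MCM, the server keeps these iterates uncompressed.

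In place of $Px_t$, the server uses a memory $H_t$. Set $H_0=0$. For $1\le t<T$, let $2^j$ be the largest power of two dividing $t$, and put
$$H_t=H_{t-2^j}+\mathrm{Prod}_{2^jm}(x_t-x_{t-2^j}).\tag{14}$$
This indexing is the binary-tree mechanism of [DNPR10]. Trees of gradient differences appear in [AFKT21].

Finally, let $\bar x=\frac1T\sum_{t<T}x_t$. Run steps 1 and 2 of $\mathrm{Prod}_\tau(\bar x)$, pool the vectors $\bar z_i$, and return the result.

**Proposition 6.** $\mathrm{Tree}(b)$ takes $O(\tau\ell)$ rounds, and $\|A\,\mathrm{Tree}(b)-b\|_{L^2}\le\frac12\|b\|$.

*Proof.* Each $j<J$ occurs $T/2^{j+1}$ times in (14), at a cost of $4\cdot2^jm$ rounds. These calls take $2J\tau$ rounds in total, and the final step takes $O(\tau\ell)$.

Let $v_t=x_t-x_{t-1}$ and $\xi_t=H_t-Px_t$. We prove by induction that
$$\|v_t\|_{L^2}\le T\|b\|,\qquad\|\xi_t\|_{L^2}\le\|b\|/32.$$
Both vectors vanish at $t=0$. If the second bound holds before time $t$, Lemma 4(a) gives $\|v_t\|_{L^2}\le\frac12(T+2T/32)\|b\|\le T\|b\|$.

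Unrolling (14) writes $\xi_t$ as a sum of at most $J$ errors of Prod. An increment over $2^j$ steps has $L^2$ norm at most $2^jT\|b\|$. By Proposition 5, the corresponding error has $L^2$ norm at most
$$\frac T{2^j}\cdot\frac{2^jT\|b\|}{32JT^2}=\frac{\|b\|}{32J}.$$
This closes the induction.

By (12) and Lemma 4(a), the matrix $S_T$ of the server's recursion has norm at most $T/8$. Lemma 4(b) then gives
$$\|P\bar x-b\|_{L^2}\le(\tfrac18+\tfrac3{32})\|b\|.$$
Also $\|\bar x\|_{L^2}\le T^2\|b\|$. Proposition 5 with $s=\tau$ therefore gives
$$\Big\|A\,\frac1N\sum_i\bar z_i-b\Big\|_{L^2}\le\frac14\|b\|,\qquad\|\bar z_i\|_{L^2}\le3\gamma\tau^2\|b\|.$$
By (1) and $\|A\|\le1/\gamma$, pooling adds at most $6K^{-7}\tau^2\|b\|\le\|b\|/4$ to the residual. ∎

**Proposition 7.** A Newton solver exists.

*Proof.* We use classical iterative refinement. Start from $d_0=0$ and write $e_i=b-Ad_i$. Estimate $\nabla^2F(y)d_i$ by pooling (13), with $h=r$ and $k=\tau$. By (2), this gives a common estimate $\hat e_i$ of $e_i$ with conditional $L^2$ error at most $\delta'\|d_i\|$, where
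$$\delta'=2\delta+K^{-7}L\le\frac{\mu}{500\ell}.$$
Set $d_{i+1}=d_i+\mathrm{Tree}(\hat e_i)$. Proposition 6 and $\|d_i\|\le\|A^{-1}b\|+\|e_i\|/\mu$ give
$$\|e_{i+1}\|_{L^2}\le\tfrac12\|e_i\|_{L^2}+\tfrac32\delta'\|d_i\|_{L^2}\le\tfrac34\|e_i\|_{L^2}+\tfrac32\delta'\|A^{-1}b\|.$$
Since $\|e_0\|\le K^2\mu\|A^{-1}b\|$ and $6\delta'\le\mu/(80\ell)$, (6) holds after $O(\ell)$ iterations. Each takes $O(\tau\ell)$ rounds. ∎

## 6. Convergence of Tree-MCM: convex case

**Theorem 8.** Under Assumptions 1 to 4, let $K\ge C\omega\ell^5$ with $K\ge2$. There is an algorithm, tuned from the problem parameters and $\operatorname{osc}(r_K)$, that uses at most $K$ rounds and returns $\hat w$ with
$$\mathbb EF(\hat w)-F_*\le C\left(\frac{\sigma R}{\sqrt{NK}}+\ell^6\frac{LR^2}{K^2}+\ell^{15}\frac{\omega^2R^2}{K^2}\operatorname{osc}(r_K)\right).\tag{15}$$
Any known upper bound can replace $\operatorname{osc}(r_K)$. In particular, if the Hessian is $Q$-Lipschitz, accuracy $\varepsilon$ is reached in
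$$O\Big(\frac{\sigma^2R^2}{N\varepsilon^2}\Big)+\tilde O\left(\sqrt{\frac{LR^2}\varepsilon}+\omega+\omega\Big(\frac{QR^3}\varepsilon\Big)^{2/7}\right)\ \text{rounds.}$$

*Proof.* It remains to turn the expected cost in Proposition 3 into a fixed budget. Make independent attempts $i=1,\dots,2\ell$, each starting from $w_0$. Attempt $i$ has a budget of $K_i=\lfloor K/(2i^2)\rfloor$ rounds, so the budgets sum to at most $K$.

Attempt $i$ runs the loop of Section 4, with the solver of Proposition 7 and $n_i=\lfloor cK_i/(\tau\ell^3)\rfloor$. The condition on $K$ ensures $n_i\ge1$. For $c$ small enough, Markov's inequality shows that each attempt finishes within its budget with probability at least $1/2$. Return the output of the first attempt that finishes, or $w_0$ if none does.

In attempt $i$, we have $n_i\asymp K/(i^2\omega\ell^3)$ and $r\le Ci^3\ell^{15/2}r_K$. Bound $\operatorname{osc}(r)$ by (3). Then (8) is at most $Ci^7\mathcal E$, where $\mathcal E$ is the bracket in (15). Attempt $i$ is reached with probability at most $2^{1-i}$, and errors are nonnegative. Hence
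$$\mathbb EF(\hat w)-F_*\le C\mathcal E\sum_{i\ge1}2^{1-i}i^7+4^{-\ell}\frac{LR^2}2\le C\mathcal E.\qquad∎$$

### Comparison to previous results

The table takes $\omega_{\rm up}=\omega_{\rm dwn}$ and a $Q$-Lipschitz Hessian, and ignores logarithms. For NEOLITHIC and FedAc, exact messages are replaced by Lemma 1. The last column is the largest $\omega$ for which the bound is of order $\mathcal S$, when $L,Q,\sigma,R\asymp1$ and $N\le K^3$.

| Method | Error bound | Admissible $\omega$ |
|---|---|---|
| MCM | at least $\sqrt\omega\,\mathcal S+\omega^{3/2}LR^2/K$ | at most $O(1)$ |
| EF21-P + DIANA | $\sqrt\omega\,\mathcal S+\omega LR^2/K$ | at most $O(1)$ |
| NEOLITHIC | $\mathcal S+\omega^2LR^2/K^2$ | $K^{3/4}N^{-1/4}$ |
| FedAc | $\mathcal S+\frac{\omega LR^2}{K^2}+\big(\frac{\omega^2L\sigma^2R^4}{NK^3}\big)^{1/3}+\big(\frac{\omega^3Q\sigma^2R^5}{K^4}\big)^{1/3}$ | at most $K^{3/4}N^{-1/4}$ |
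| **Tree-MCM** | $\mathcal S+LR^2/K^2+QR^3(\omega/K)^{7/2}$ | $K^{6/7}N^{-1/7}$ |

**Remarks.**

- The compression term is the error of the accelerated Newton method of [MS13] after $K/\omega$ exact steps. Tree-MCM attains it without a Hessian oracle.
- For small $\sigma$, one worker can run accelerated SGD on the ball of radius $R$, with error $O(LR^2/K^2+\sigma R/\sqrt K)$ [Lan12], and send its displacement by Lemma 1. So $\mathcal T$ can be replaced by $\min(\mathcal T,\sigma R/\sqrt K)$.
- If $\operatorname{osc}(r_K)\asymp L$, (15) only recovers the NEOLITHIC rate. Bounds involving $\omega_{\rm up}/N$ can be better when $\omega_{\rm up}\gg\omega_{\rm dwn}$.

## 7. Convergence of Tree-MCM: strongly convex case

**Theorem 9.** Suppose also that $F$ is $\alpha$-strongly convex with a $Q$-Lipschitz Hessian. Let $F(w_0)-F_*\le\Delta$ and $R_0=\sqrt{2\Delta/\alpha}$. For $\varepsilon\le\Delta/2$, expected error $\varepsilon$ is reached in an expected number of rounds
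$$O\Big(\frac{\sigma^2}{N\alpha\varepsilon}\Big)+\tilde O\left(\Big(\omega+\sqrt{\frac L\alpha}\Big)\log\frac\Delta\varepsilon+\omega\Big(\frac{QR_0}\alpha\Big)^{2/7}\right).$$

*Proof.* Restart the loop of Section 4. If the expected error is at most $\Delta_i=2^{-i}\Delta$, Proposition 3 applies with $R_i^2=2\Delta_i/\alpha$. By (8), the error bound is halved with
$$n\le C\left(1+\frac1\tau\sqrt{\frac L\alpha}+\Big(\frac{\ell^4QR_i}\alpha\Big)^{2/7}+\frac{\sigma^2}{N\tau\ell^3\alpha\Delta_i}\right).$$
Here $K$ serves only as an upper bound on $\tau$ and on these values of $n$. Multiply by $O(\tau\ell^3)$ and sum over $i<\lceil\log_2(\Delta/\varepsilon)\rceil$. The last two terms form geometric series. ∎

Thus $\omega$ and $\sqrt{L/\alpha}$ add, whereas they multiply in the bounds of [TR23, CMR26].

## 8. Can the threshold be improved?

Take $w_0=0$. A possibly randomized algorithm is **zero-respecting** if each party's queries, compressor inputs and output use only coordinates that are nonzero in some oracle answer or compressor output it has seen. MCM, Rand-MCM and Tree-MCM are zero-respecting.

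**Theorem 10.** Let $K\ge\omega$, and let $\psi:(0,\infty)\to[0,L]$ be concave and nondecreasing. Put $\mathcal T_\psi=\omega^2R^2\psi(r_K)/K^2$. For each statement below, there is an instance satisfying Assumptions 1 to 4 and $\operatorname{osc}\le\psi$ on which it holds.

(i) Given $1\le q\le\min(N,\omega)$, every zero-respecting algorithm has expected error at least
$$\frac c{\ln^2(eN)}\min\big\{q^{-7/2}\mathcal T_\psi,\ \sqrt q\,\mathcal S\big\}.$$

(ii) If $\omega_{\rm dwn}\ge\omega_{\rm up}$, every zero-respecting algorithm whose server only broadcasts has expected error at least
$$\frac c{\ln^2(eN)}\min\Big\{\frac{\omega^2R^2}{K^2}\psi(N^{1/4}r_K),\ N^{1/4}\mathcal S\Big\}.$$

The chain and its oracle follow [WBSS21, ACD+23], and modelling compression by random failures follows [HCYY22]. Part (ii) is an adaptation of the third-order bound of [WBSS21].

*Proof.* **The instance.** Fix $n\ge1$, $p\in(0,1]$ and $h\ge Rn^{-3/2}$. With the constant $x_0=R/\sqrt n$, define on $\mathbb R^n$
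$$F(x)=\beta h^2\sum_{j=1}^n\log\cosh\frac{x_{j-1}-x_j}h,\qquad\beta=\min\Big\{\frac{\psi(h)}8,\frac{\sigma\sqrt p}h\Big\}.$$
This function is convex and $4\beta$-smooth, and it has minimum zero at a point of norm $R$. The function $\operatorname{sech}^2$ is $1$-Lipschitz with values in $[0,1]$. Together with concavity of $\psi$, this gives
$$\operatorname{osc}(t)\le8\beta\min(1,t/h)\le\psi(t).$$
Jensen's inequality and $\log\cosh t\ge t^2/3$ on $[0,1]$ give
$$x_n=0\ \Longrightarrow\ F(x)\ge\frac{\beta R^2}{3n^2}.\tag{16}$$

Suppose the last nonzero coordinate of a query is $j<n$, with $j=0$ for the zero vector. The gradient then vanishes beyond $j+1$, and $|\partial_{j+1}F|\le\beta h$. The oracle multiplies that coordinate by $1/p$ with probability $p$ (a *success*), and by zero otherwise. It is exact when $j=n$. It is unbiased, with variance at most $\sigma^2$.

The compressor $\mathcal C_{\rm dir}$ returns $(1+\omega_{\rm dir})x$ with probability $1/(1+\omega_{\rm dir})$, and zero otherwise. On the more compressed link, taken to be the downlink in case of a tie, the success probability is at most $2/\omega$. Draw all coins in advance.

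**Progress.** Call *progress* the largest coordinate index seen by any party. Let $s\le\omega$ be an integer with $ps\le1$. Cut time into windows after each multiple of $s$. If the downlink is the more compressed link, also cut after each round whose broadcast coin succeeds. The expected number of windows is at most $4K/s$.

Fix a window. Let $Y_i$ count the oracle successes of worker $i$ in it. Let $\mathcal I$ be the set of workers whose individual coin on the more compressed link succeeds in it at least once. Progress grows in this window by at most
$$\max_iY_i+\sum_{i\in\mathcal I}Y_i.$$
There are two cases to check.

- *Uplink.* The server and $\mathcal I$ receive no new coordinate from other workers, so together they advance by at most the sum. Any other worker adds at most its own $Y_i$.
- *Downlink.* Workers outside $\mathcal I$ receive no new coordinate before their last query, so their queries advance by at most the maximum. Any further advance requires a success in $\mathcal I$.

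Conditionally on the cuts,
$$\mathbb E\max_iY_i\le\ln\sum_i\mathbb Ee^{Y_i}\le2+\ln N,\qquad\mathbb E\sum_{i\in\mathcal I}Y_i\le\frac{2Nps^2}\omega.$$
Suppose $Nps^2\le\omega$, or that we are in case (ii), where the sum over $\mathcal I$ is absent. The expected final progress is then at most $16(K/s)\ln(eN)$.

Take $n=\lceil32(K/s)\ln(eN)\rceil$. The output has $x_n=0$ with probability at least $1/2$. By (16), for any $h\ge R(s/K)^{3/2}$, the expected error is at least
$$\frac c{\ln^2(eN)}\cdot\frac{s^2R^2}{K^2}\min\Big\{\psi(h),\frac{\sigma\sqrt p}h\Big\}.$$

For (i), take $s=\lceil\omega/q\rceil$, $p=\omega/(Ns^2)$ and $h=R(s/K)^{3/2}$. Then $ps\le1$ and $s\le2\omega/q$, and concavity gives $\psi(h)\ge q^{-3/2}\psi(r_K)$.

For (ii), take $s=\omega$, $p=1/\omega$ and $h=N^{1/4}r_K$. ∎

**Take away.** Consider the noise-dominated regime $LR^2/K^2\le\mathcal S$, with $K$ as in Theorem 8.

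1. If $\mathcal T_\psi\le\mathcal S$, Tree-MCM has error $\tilde O(\mathcal S)$. If $\mathcal T_\psi\ge q^4\mathcal S$ with $q\le\min(N,\omega)$, part (i) forces error $\tilde\Omega(\sqrt q\,\mathcal S)$. This locates the threshold for every concave modulus $\psi$.
2. Take $L=Q=\sigma=R=1$, $N\le K^3$ and $\omega\asymp K^{6/7}N^{-1/7}$ on both links. Tree-MCM has error $\tilde O(\mathcal S)$, while part (ii) with $\psi(t)=\min(1,t)$ forces error $\tilde\Omega(N^{1/4}\mathcal S)$ under broadcasting. At $N=K^3$, these are $K^{-2}$ and $K^{-5/4}$. Zero-respecting methods that simulate rare exact exchanges by pooling only broadcast, so none of them can attain (15).

## 9. Conclusion and open directions

With worker-dependent downlinks and dyadic memories, the cost of bidirectional compression is governed by the local variation of the Hessian. This extends the benefit of randomization beyond quadratics, and it identifies how much compression the statistical rate can tolerate.

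The following points remain open.

1. The upper and lower bounds do not match when $\mathcal T\gg\mathcal S$, and the lower bounds cover only zero-respecting algorithms.
2. The local recursion uses that all workers share the same Hessian, so heterogeneous data need a further argument.
3. The constants and logarithmic factors are very large. The results concern rates, and we make no claim about practical performance.
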